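# A Short Proof of the Guarantees of QuickPrune

Claude

*Autonomous unpublished manuscript*

## Abstract

QuickPrune, due to Nath and Kuhnle, shrinks a ground set in one pass and retains a constant fraction of the optimal value of a weakly submodular function for every knapsack budget in a given range. We give a short, self-contained proof of their main theorem for the unchanged algorithm. The proof splits the retained elements at a single density threshold. Those above it fit in the budget together, and those below it are controlled by the acceptance test of one element. The resulting ratio is at least $3/(2\gamma^2)$ times the original one, where $\gamma$ is the submodularity parameter.

## 1 INTRODUCTION

When only a few elements can be chosen from a very large collection, it is useful to discard most of the collection before calling a solver. Let $\mathcal U$ be a ground set of $n$ elements, with objective $f$ and additive costs $c$, and write
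$$f_\kappa(X)=\max\{f(S): S\subseteq X,\ c(S)\le\kappa\}.$$
Nath and Kuhnle [1] study the following task.

**Problem definition (Pruning).** For a range $[\kappa_{\min},\kappa_{\max}]$, find a small set $\mathcal U'\subseteq\mathcal U$ with $f_\kappa(\mathcal U')\ge\alpha f_\kappa(\mathcal U)$ for every $\kappa$ in the range. The size may depend on the budgets and costs, but only polylogarithmically on $n$.

Their algorithm QuickPrune has parameters $\delta,\varepsilon,\eta$. Suppose that $f$ is $\gamma$-submodular and that each budget has an optimal solution with no huge item. Their main theorem [1, Theorem 1] then gives the ratio
$$\alpha_0=\frac{\delta\gamma^5(1-\varepsilon/\gamma)}{6(1+\delta\gamma^2)(1+\delta/\gamma)}$$
and the size bound
$$|\mathcal U'|=O\!\left(\log\frac{\kappa_{\max}}{\kappa_{\min}}\cdot\Big(1+\frac{\kappa_{\max}}{\delta c_{\min}}\Big)\log\frac n\varepsilon\right),$$
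where $c_{\min}$ is the least cost of an element. The proof passes through a fact, a lemma, five propositions and a single-budget theorem. We ask:

> *How much of this argument does the guarantee need?*

**Contributions.** We prove the theorem, with a better ratio, by a direct analysis of one copy of the algorithm. Three stages of the original proof are removed.

- **Extracting a solution.** In [1, Lemma 1 and Proposition 3], the acceptance inequalities are transferred to the sequence left after deletions and summed over a suffix that exceeds the budget. The suffix is then repaired. We instead take all survivors above a density threshold. They form a feasible set, and one acceptance inequality bounds all the other survivors.
- **Following the deletions.** In [1, Proposition 2], the loss is telescoped over the successive deleted blocks. Here the same $\varepsilon/n$ estimate is applied to single elements and contributes one term to a sum.
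- **Partitioning the optimum.** In [1, Proposition 5], the optimum is cut into three parts that fit a rounded budget. We keep both the optimum and the budget intact. The acceptance test depends only on the quotient of $\delta$ and the budget, so rounding the budget has the same effect on it as changing $\delta$ by a factor of at most two.

At $\gamma=\delta=1$, the stated ratio rises from $(1-\varepsilon)/24$ to $(1-\varepsilon)/12$. We also make explicit two conventions that the size bound of [1] needs in order to be true.

**Organization.** Sections 1.1 and 1.2 cover earlier work and notation. Section 2 contains the algorithm, the theorem and its entire proof, and Section 3 concludes. Appendix A shows that the two conventions are necessary.

### 1.1 Related Work

**Thresholds relative to the current value.** The rule of accepting an element when its gain is large compared with the current value appears in QuickStream of Kuhnle [2]. That algorithm handles a size constraint and also deletes old elements. Li, Feldman, Kazemi and Karbasi [3, Section 3.1] use the rule to estimate a knapsack optimum within a factor of 8. Their argument is short, but it treats one budget, $\gamma=1$ and no deletions.

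The analyses in [1, 2, 3] all rest on a suffix of the accepted elements, which is the step we replace. We keep their estimate for rejected elements. We also keep the geometric growth argument of [1, 2] for the size, which we write as a loop invariant.

**Fixed thresholds and arrival weights.** Comparing gain per unit cost with a guess of the optimum is standard in fast and streaming algorithms [4, 5, 6]. So is the observation that dense elements filling half the budget have large value. Our threshold occurs only in the analysis, and it is set from the optimum of the *pruned* set. Weighting an element by its gain on arrival follows Chakrabarti and Kale [7].

**Pruning with other algorithms.** Kuhnle [8] obtains larger pruning ratios with greedy methods that scan the ground set repeatedly, and proves hardness results. That work quotes the ratio $1/24-\varepsilon$ for QuickPrune. The original is the only earlier proof of the QuickPrune theorem that we know of.

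### 1.2 Preliminaries and Notation

Write $S+e=S\cup\{e\}$, $f(e)=f(\{e\})$ and $\Delta(X\mid S)=f(S\cup X)-f(S)$. Costs are nonnegative. The function $f$ is nonnegative and monotone, and $f(\emptyset)$ may be positive. It is also *$\gamma$-submodular* with $\gamma\in(0,1]$, so that
$$\gamma\,\Delta(e\mid T)\le\Delta(e\mid S)\qquad\text{for all } S\subseteq T \text{ and } e\in\mathcal U. \tag{1}$$
The definition requires (1) for $e\notin T$; for $e\in T$ it follows from monotonicity. Inserting the elements of a set $X$ one at a time into both $\emptyset$ and $T$, and summing (1), gives
$$\gamma f(T\cup X)\le\gamma f(T)+f(X). \tag{2}$$
Let $Z=\{e: f(e)=0\}$ be the set of *null* elements. By (2), a null element does not change the value of any set.

Throughout, $\delta>0$, $0<\eta\le 1/2$ and $0<\kappa_{\min}\le\kappa_{\max}$. We take $0<\varepsilon\le n$, so that $\ln(n/\varepsilon)\ge0$. Size bounds are read as vacuous when $c_{\min}=0$.

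## 2 QUICKPRUNE: A DIRECT ANALYSIS

QuickPrune runs one copy of a single-budget routine for each budget in a geometric grid. Section 2.1 analyzes one copy, and Section 2.2 selects the copy that serves a given budget. The assumption on costs is that of [1].

**Assumption 1 (No Huge Items, NHI).** A budget $\kappa$ satisfies NHI with $\eta$ if some optimal solution $O$ for $f_\kappa(\mathcal U)$ has $c(o)\le(1-\eta)\kappa$ for all $o\in O$.

**Theorem 1.** *Let $\mathcal U'$ be the output of QuickPrune (Algorithm 2). For every $\kappa\in[\kappa_{\min},\kappa_{\max}]$ that satisfies NHI with $\eta$,*
$$f_\kappa(\mathcal U')\ge\alpha f_\kappa(\mathcal U),\qquad \alpha=\frac{\delta\gamma(1-\varepsilon/\gamma)}{2(1+2\delta)(1+\delta/\gamma)}.$$
*Moreover,*
$$|\mathcal U'\setminus Z|\le 2\left(2+\frac1\eta\ln\frac{\kappa_{\max}}{\kappa_{\min}}\right)\left(1+\Big(1+\frac{\kappa_{\max}}{\delta c_{\min}}\Big)\ln\frac n\varepsilon\right).$$

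This implies the ratio of [1] for all parameter values. If $\varepsilon\ge\gamma$, both guarantees are trivial, and otherwise
$$\frac{\alpha}{\alpha_0}=\frac{3(1+\delta\gamma^2)}{\gamma^4(1+2\delta)}\ge\frac{3}{2\gamma^2}>1.$$

With logarithms inside $O(\cdot)$ read as at least 1, the size bound is that of [1] under two conventions that are tacit there. First, $\eta$ is a constant. Second, null elements are absent or are dropped from the output. Dropping them changes no value and needs no extra query. The original bound is false without either convention (Appendix A).

### 2.1 Analysis of a Single Copy

The routine maintains a working set $A$, a checkpoint $A_s\subseteq A$ and a best singleton $a^*$.

> **Algorithm 1: QuickPrune-Single [1], with budget $\tau$.**
>
> 1. Set $A$, $A_s$ and $a^*$ to $\emptyset$.
> 2. For each $e\in\mathcal U$ with $c(e)\le\tau$, in order of arrival:
>    - *Add.* If $\Delta(e\mid A)\ge\delta\,c(e)f(A)/\tau$, set $A\gets A+e$.
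>    - *Record.* If $f(e)>f(a^*)$, set $a^*\gets e$.
>    - *Delete.* If $f(A)>(n/\varepsilon)f(A_s)$, set $A\gets A\setminus A_s$ and then $A_s\gets A$.
> 3. Return $\mathcal U_\tau=A+a^*$.

We evaluate its output at an arbitrary budget $\kappa\ge\tau$, which is what makes a partition of the optimum unnecessary.

**Theorem 2.** *The output of Algorithm 1 has the following properties.*

*(a) $|\mathcal U_\tau\setminus Z|\le 2+2\big(1+\frac{\tau}{\delta c_{\min}}\big)\ln\frac n\varepsilon$.*

*(b) Let $\kappa\ge\tau$ and $\rho=\delta\kappa/\tau$. If $c(O)\le\kappa$ and each element of $O$ costs at most $\tau$, then*
$$f_\kappa(\mathcal U_\tau)\ge\frac{\gamma(\gamma-\varepsilon)}{2(1+\rho)(1+\gamma/\rho)}\,f(O).$$

#### 2.1.1 Proof of Theorem 2

**Part (a).** Let $\beta=\delta c_{\min}/\tau$ and $\ell=\ln(n/\varepsilon)/\ln(1+\beta)\le(1+1/\beta)\ln(n/\varepsilon)$. Between iterations,
$$(1+\beta)^{|A\setminus A_s|}f(A_s)\le f(A)\le(n/\varepsilon)f(A_s).$$
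Indeed, both inequalities hold at the start and after a deletion, when $A=A_s$. An addition preserves the first, and a failure of the second triggers a deletion.

Hence $|A\setminus A_s|\le\ell$, unless $f(A_s)=0$, in which case $A\subseteq Z$. Either way, $A\setminus A_s$ has at most $\ell$ non-null elements. Each new checkpoint is such a difference plus at most one element. Counting $a^*$, we get $|\mathcal U_\tau\setminus Z|\le\ell+(\ell+1)+1$.

**Part (b).** We may assume $\varepsilon<\gamma$. Scale the costs and budgets so that $\kappa=1$, and call a set *feasible* if it costs at most 1. Let $A_e$ be the working set when $e$ arrives, and let $w(e)=\Delta(e\mid A_e)$. An element of cost at most $\tau$ is added exactly when
$$w(e)\ge\rho\,c(e)f(A_e). \tag{3}$$

Let $H$ be the set of elements ever added, so that $f(A)\le f(H)$ at all times. Fix any $V>f_\kappa(\mathcal U_\tau)$. Call an element of the final set $A$ *rich* if $\gamma w(e)\ge2Vc(e)$, and *poor* otherwise. Then $H$ consists of the rich elements $R$, the poor elements $P$ and the deleted elements $D$.

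*The rich elements fit in the budget.* Let $X\subseteq R$. For $e\in X$, the set $X_{<e}$ of earlier members of $X$ lies in $A_e$, because they are never deleted. By (1),
$$f(X)\ge\sum_{e\in X}\Delta(e\mid X_{<e})\ge\gamma\sum_{e\in X}w(e)\ge2Vc(X).$$
If $X$ is feasible, then $f(X)<V$, and so $c(X)<1/2$. The union of two feasible subsets of $R$ is therefore feasible. Since the singletons in $R$ are feasible, so is $R$, and $f(R)<V$.

*The last poor element bounds all the poor elements.* Let $p$ be the last member of $P$ to arrive. By (3), $\gamma\rho\,c(p)f(A_p)\le\gamma w(p)<2Vc(p)$, which forces $c(p)>0$ and $\gamma f(A_p)<2V/\rho$. Since $P\subseteq A_p+p$, inequality (2) gives
$$\gamma f(P)\le\gamma f(A_p)+f(p)\le(2/\rho+1)V.$$
The final bound also holds if $P$ is empty, since $f(\emptyset)<V$.

*Summing up.* An element $d\in D$ belongs to $A_s$ when it is deleted, so $f(d)\le f(A_s)\le(\varepsilon/n)f(H)$. By (2) and $|D|\le n$,
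$$\gamma f(H)\le\gamma f(P)+f(R)+\sum_{d\in D}f(d)\le2(1+1/\rho)V+\varepsilon f(H). \tag{4}$$
Each $o\in O\setminus H$ failed (3) and has $A_o\subseteq H$. Inserting these elements into $H$ one at a time, and using (1) and $c(O)\le1$, gives
$$\gamma f(O)\le\gamma f(H)+\sum_{o\in O\setminus H}w(o)\le(\gamma+\rho)f(H). \tag{5}$$
By (4) and (5),
$$\gamma(\gamma-\varepsilon)f(O)\le2(\gamma+\rho)(1+1/\rho)V=2(1+\rho)(1+\gamma/\rho)V.$$
Letting $V$ decrease to $f_\kappa(\mathcal U_\tau)$ completes the proof. ∎

### 2.2 The Full Algorithm: QuickPrune

> **Algorithm 2: QuickPrune [1].**
>
> 1. Let $\mathcal B$ consist of the numbers $\kappa_{\max}(1-\eta)^i$, $i=0,1,\dots$, that are at least $(1-\eta)\kappa_{\min}$.
> 2. In one pass over $\mathcal U$, run Algorithm 1 for every $\tau\in\mathcal B$.
> 3. Return $\mathcal U'=\bigcup_{\tau\in\mathcal B}\mathcal U_\tau$.

*Proof of Theorem 1.* The size bound follows from Theorem 2(a), since $|\mathcal B|\le2+\eta^{-1}\ln(\kappa_{\max}/\kappa_{\min})$.

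For the ratio, choose $\tau\in\mathcal B$ with $(1-\eta)\kappa\le\tau\le\kappa$, and let $O$ be the optimal solution given by NHI. Its elements cost at most $\tau$, and $\rho=\delta\kappa/\tau$ lies in $[\delta,2\delta]$ because $\eta\le1/2$. By Theorem 2(b),
$$f_\kappa(\mathcal U')\ge f_\kappa(\mathcal U_\tau)\ge\frac{\gamma(\gamma-\varepsilon)}{2(1+2\delta)(1+\gamma/\delta)}\,f(O)=\alpha f_\kappa(\mathcal U).\qquad∎$$

## 3 CONCLUDING REMARKS AND FUTURE DIRECTIONS

The proof of the ratio never uses $a^*$, and the only property of deletion it uses is that a deleted element has value at most $(\varepsilon/n)f(A)$. The ratio therefore holds for any deletion rule with this property.

We rounded the constant in Theorem 1 to ease the comparison with [1]. At $\gamma=\delta=1$ we have $(1+\rho)(1+1/\rho)\le9/2$ for $\rho\in[1,2]$, so Theorem 2(b) in fact gives $(1-\varepsilon)/9$ under the same hypotheses. We have not determined the exact worst-case ratio of QuickPrune.

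## A Examples for Section 2

These examples show that the two conventions for the size bound are necessary. They are not used in the proof. In both, $f$ is modular, and $\delta$, $\varepsilon$, $c_{\min}$ and the budget range are fixed, so the bound of [1], read literally, is $O(\log n)$.

**Null elements cannot be counted.** Take unit costs, the range $[2,4]$, $\eta=1/2$ and $f(S)=|S\cap\{u\}|$, where $u$ arrives last. NHI holds throughout the range. Every element before $u$ passes the acceptance test, which reads $0\ge0$. Then $u$ is added, and the only deletion removes the empty set. Thus $|\mathcal U'|=n$. The proof of [1, Proposition 1] tacitly excludes this case when it applies a fact about positive sequences to the values of $f(A)$.

**The bound must depend on $\eta$.** Take the range $[5,10]$ and ten elements of cost 1 and value 1. For each $\tau\in\mathcal B\cap[5,10]$, add an element $e_\tau$ of cost $\tau$ and value $\tau/4$. At a budget $\kappa$ in the range, the unit elements achieve $\lfloor\kappa\rfloor$, while a feasible set containing some $e_\tau$ has value at most $\kappa-15/4$. Hence NHI holds. The copy with budget $\tau\in\mathcal B\cap[5,10]$ ends with $a^*=e_\tau$, so $|\mathcal U'|\ge n-10$. Here $n=\Theta(1/\eta)$, which is unbounded as $\eta\to0$.
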